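\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Dw}{\Delta^{\mathrm w}}
\newcommand{\Do}{\Delta^{\mathrm o}}

\title{Paying Only for Mistakes:\\ The Capacity of Self-Distillation and Supervised Fine-Tuning\\ in Continual Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy self-distillation (SD) is often observed to forget less than supervised fine-tuning (SFT). We ask how many reasoning tasks a model with $d$ shared parameters can keep, and whether on-policy data are needed to keep them. A task is search on an arbitrary acyclic graph of depth $H$, embedded at random in parameter space. Only $K$ of its edges leave states where the pre-trained model is unreliable. We establish three results.
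(i) Token-level reverse-KL SD, with a Bayesian self-teacher that is told only the correct answer, learns a task in $\tilde O(K)$ gradient steps. It moves the weights by $\tilde O(\sqrt K)$, however long the reasoning is.
(ii) With normalized weights and no replay, SD retains the latest $\tilde\Omega(d/K)$ tasks of an unending stream, provided $K\lesssim\sqrt d$ and each unreliable state has one correct continuation. No learner does better, up to logarithms. Without uniqueness it retains $\tilde\Omega(d/K^2)$ tasks.
(iii) On an explicit family, every learner that refreshes its rollouts fewer than about $K$ times per task retains only $\tilde O(d/H)$ tasks, even with demonstrations, the same teacher and unlimited replay.
The main tool is an inequality that controls the probability of any reasoning event independently of the horizon.
\end{abstract}

\section{Introduction}
In on-policy self-distillation, a language model learns from its own rollouts, and the teacher is the same model given privileged information \citep{sdft,sdpo,opsd}. SD and other on-policy methods have been reported to retain earlier skills much better than SFT \citep{sdft,razor,retaining}. The cause is disputed. \citet{denser} report that dense self-distillation can forget badly. In controlled distillation experiments, \citet{piskorz} find no consistent effect of the rollout policy on forgetting.

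\citet{source} gave an optimization analysis on reasoning graphs in which SD does not forget and SFT does. Their hint lists the essential transitions of a correct path, so the SD gradient vanishes at all other states. They also assume that overlapping tasks agree at the updated states. Interference under SD is therefore absent by construction. Their learning time is exponential in the number of clusters of the graph, and an error floor remains. They leave open the case where the self-teacher acts as a process reward. Their negative result concerns one algorithm, so it does not say whether a better use of off-policy data could match SD.

Our aim is to determine what SD can retain when interference is present, and to compare it with every other learner. We let the teacher see only the final answer, so it assigns credit throughout the rollout. We let each task occupy up to all $d$ parameter directions. A finite model must then forget eventually, and the quantity of interest is its \emph{capacity}: the number of tasks it holds at once. We find that SD pays for the places where the model makes mistakes, whereas off-policy learning can be forced to pay for the entire trace.

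\paragraph{Summary of contributions.}
Throughout, $\tilde O$, $\tilde\Omega$ and $\lesssim$ hide logarithmic factors. In informal statements the coverage constant $p$ of Assumption~\ref{ass} is fixed.
\begin{itemize}
\item SD with an answer-only hint learns on any acyclic graph from polynomially many rollouts. Its displacement does not grow with the horizon, apart from logarithms (Theorem~\ref{thm:learn}).
\item Sequential SD retains each of the latest $\tilde\Omega(d/K)$ tasks, at any time in the stream (Theorem~\ref{thm:retain}).
\item Any gradient method that adds $I$ nats of information per task erases a task within $d/(3I)$ further tasks (Theorem~\ref{thm:forget}). For SFT, $I$ can be of order $H$.
\item Capacity has a threshold in the number of rounds of fresh rollouts (Theorem~\ref{thm:lower}). Below $\tilde\Theta(K)$ rounds, every learner is limited to $\tilde O(d/H)$ tasks. Above it, the optimum is $\tilde\Theta(d/K)$ and SD attains it. The gap can be as large as $O(\log d)$ against $d/\operatorname{polylog}d$.
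\end{itemize}

\subsection{Related work}
\paragraph{Theory of self-distillation.}
We take the softmax predictor, the loss and the relaxed Bayes rule from \citet{source}, whose graph model follows \citet{kim}. Our hint and our model of task overlap are different, so neither set of theorems contains the other. \citet{hsd} identify the success-conditioned policy as the ideal token-level teacher, and bound the information in an answer by the chain rule. \citet{adhinarta} show that sequence-level distillation from a reward-tilted teacher follows the policy gradient. Polynomial convergence is known for token-level distillation from a fixed teacher on a tree \citep{strauss}, and for policy gradient with an external process reward \citep{mousavi}. These results concern a single training task.

\paragraph{Forgetting and capacity.}
\citet{razor} found that the KL shift on a new task predicts forgetting. \citet{bala} analyze forgetting in Gaussian mixtures, and \citet{zhu} bound inner products between task gradients. \citet{morris} hypothesized that SFT needs more parameters than reinforcement learning because it absorbs irrelevant bits. Our results prove a tight continual version of that hypothesis for SD. Random rotations as a model of distinct tasks appear in \citet{goldfarb}. Normalized memories that keep their most recent items go back to \citet{nadal}.

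\paragraph{On-policy versus off-policy learning.}
The benefit of supervision at the learner's own states is classical \citep{ross}. \citet{viano} separate interactive from offline imitation in sample complexity under value-function realizability. \citet{cpp} prove memory lower bounds for continual PAC learning. Our separation is in the size of the final model, on tasks that a single demonstration suffices to solve, and it locates the amount of interaction required.

\section{Problem Setup}
\subsection{Continual learning on CoT graphs}
A task consists of a finite directed acyclic chain-of-thought (CoT) graph, a nonempty set of \emph{correct} sinks, and a pre-trained policy $\pi_0(e\mid u)>0$ on the edges $e$ leaving each non-sink $u$. Parallel edges are allowed, and every node is reachable from a root. We write $E$ for the edge set, $v_e$ for the head of $e$, and $H$ for the length of the longest path. A rollout runs from the root to a sink. A vector of logits $y\in\R^E$ defines the policy
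\[
\pi_y(e\mid u)\propto\pi_0(e\mid u)\exp(y(e)),
\]
with rollout law $\PP_y$. Let $V_y(v)$ be the probability of reaching a correct sink from $v$.

A node is \emph{viable} if some correct sink can be reached from it, and \emph{dead} otherwise. An edge is viable or dead according to its head. For a viable non-sink $u$, let $A(u)$ be the set of its viable edges and put $P_y(u)=\pi_y(A(u)\mid u)$. A rollout fails exactly when it takes a dead edge.

\paragraph{Continual learning.}
Tasks $\ell=1,2,\ldots$ are arbitrary and fixed in advance, with $|E_\ell|\le d$ and $d\ge3$. They share one weight vector $\theta\in\R^d$, and task $\ell$ has logits
\[
y=U_\ell^\top\theta .
\]
The $U_\ell\in\R^{d\times|E_\ell|}$ are independent, uniformly random matrices with orthonormal columns. Within one task, this is the softmax predictor with one-hot edge features. Across tasks, the features overlap, and an update on one task almost surely changes every logit of every other task. We write $\acc_\ell(\theta)$ for the success probability on task $\ell$.

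Fix an accuracy parameter $\Gamma$ and put
\[
\lambda=\log\Gamma,\qquad R=\sqrt{d/(6\lambda)}.
\]
We start from any $\theta_0$ of norm $R$. Training on task $\ell$ starts at $\theta_{\ell-1}$, and the result is rescaled to norm $R$ to give $\theta_\ell$. (If the result is zero, set $\theta_\ell=\theta_{\ell-1}$.) At this radius, the interference in each logit of a new task is at most one with high probability.

\subsection{Pre-training and fine-tuning}
\paragraph{Pre-training requirements.}
Call a viable non-sink $u$ \emph{weak} if $1-\pi_0(A(u)\mid u)>\Gamma^{-12}$. A node with many acceptable continuations is not weak merely because it has high entropy.

\begin{assumption}[Few weak steps]\label{ass}
There are $p\in(0,1]$ and integers $1\le K\le d$ and $0\le J\le K$ such that, in every task:
\begin{enumerate}
\item[(a)] $\pi_0(A(u)\mid u)\ge p$ at every viable non-sink;
\item[(b)] at most $K$ edges leave weak nodes;
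\item[(c)] at most $J$ edges are \emph{ambiguous}, meaning that they are viable and leave a weak node with more than one viable edge.
\end{enumerate}
\end{assumption}

Part (c) always holds with $J=K$. The case $J=0$ is the analogue of the transition uniqueness assumed by \citet{source}. The initial success probability may be exponentially small in $K$. We assume nothing about how often a state is visited, or about agreement between tasks.

We use $C_0$ for a sufficiently large absolute constant and $c_0$ for a sufficiently small one, and always take $\Gamma\ge C_0d/p$. Constants and powers of $\Gamma$ have not been optimized.

\paragraph{Fine-tuning settings.}
The hint says that the rollout ends at a correct sink. Its likelihood is $1$ for a correct rollout and $e^{-\Lambda}$ for an incorrect one. Bayes' rule gives the self-teacher
\[
q_y(e\mid u)\propto\pi_y(e\mid u)Z_y(v_e),\qquad Z_y(v)=e^{-\Lambda}+(1-e^{-\Lambda})V_y(v).
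\]
The teacher changes whenever the student does. For $B$ student rollouts with nodes $u^{(i)}_t$, the loss is
\[
L_{\mathrm{SD}}(\theta)=\frac1B\sum_{i=1}^B\sum_t\KL\Bigl(\pi_y(\cdot\mid u_t^{(i)})\,\Big\|\,\mathrm{SG}\bigl(q_y(\cdot\mid u_t^{(i)})\bigr)\Bigr),
\]
where SG is the stop-gradient and $t$ ranges over all non-terminal positions. Each value $\log Z_y(v)$ may be wrong by up to $1/B$. The errors may follow any rule that sees $\theta$ only through the logits of the current task. We set
\[
B=\Gamma^{25},\qquad\tau=\Gamma^{-9},\qquad\Lambda\ge C_0K^2\lambda^{5/2}/p .
\]
In one \emph{round}, SD samples $B$ rollouts and computes the fraction $\hat F$ that fail. It stops if $\hat F\le\tau$. Otherwise it updates $\theta\leftarrow\theta-\eta\nabla L_{\mathrm{SD}}(\theta)$. We allow either the constant step $\eta=1/\Lambda$ or the normalized step $\eta=1/(\Lambda\hat F)$. Training on a task is cut off after $\Gamma^{11}$ rounds.

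\section{Main results}
\paragraph{Information controls sensitivity.}
The SD gradient is now dense, so retention cannot follow from its support. We use the following inequality instead.

\begin{lemma}[Horizon-free sensitivity]\label{lem:info}
For every graph and every nonempty set $\cE$ of rollouts, the function
$y\mapsto\sqrt{\log(1/\PP_y(\cE))}$
is $\frac12$-Lipschitz in the Euclidean norm.
\end{lemma}

The proof combines the chain rule with Pinsker's inequality, in the manner of \citet{marton}. The same idea bounds the dense credit in Theorem~\ref{thm:learn}, the effect of interference in Theorem~\ref{thm:retain}, and the cost of imitation in Theorem~\ref{thm:forget}. All proofs are in the appendix.

\subsection{Single-task learnability}
\begin{theorem}[Single-task learning under SD]\label{thm:learn}
Suppose Assumption~\ref{ass} holds and the initial logits $x$ satisfy $\|x\|_\infty\le1$. With probability at least $1-\Gamma^{-3}$, SD stops at logits $x+\Delta$ whose failure probability is at most $\Gamma^{-8}$, and
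\begin{equation}\label{eq:dec}
\Delta=\Dw+\Do,\qquad\|\Dw\|_\infty\le25\lambda,\qquad\|\Do\|_2\le3,
\end{equation}
where $\Dw$ is supported on the edges leaving weak nodes. In particular $\|\Delta\|_2\le26\lambda\sqrt K$. With the normalized step, SD uses at most $6000K\lambda/p$ rounds.
\end{theorem}

The gradient splits into two parts. A \emph{veto} moves mass from dead edges to viable ones. It acts as a process reward, although the hint mentions no intermediate step. A \emph{preference} ranks the viable edges by their chance of success, and may be nonzero at all $H$ positions. We show that its total Euclidean size is controlled by the failure probability and does not depend on $H$.

\subsection{Continual learning and catastrophic forgetting}
\paragraph{Capacity of SD.}
Our main theorem holds at an arbitrary time in the stream.

\begin{theorem}[Retention under SD]\label{thm:retain}
Suppose Assumption~\ref{ass} holds, $K^2\lambda^5\le c_0d$, and all tasks are trained by SD. Put
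\[
L_*=\frac{c_0\,d}{K\lambda^3(1+\lambda J)}.
\]
For every $t\ge1$, with probability at least $1-1/\Gamma$,
\[
\acc_\ell(\theta_t)\ge1-1/\Gamma\qquad\text{for all tasks $\ell$ with }t-L_*\le\ell\le t .
\]
\end{theorem}

The window has length $\tilde\Omega(d/K)$ when $J=0$, and $\tilde\Omega(d/K^2)$ in general.

\begin{proof}[Sketch of Proof]
A small displacement is not enough. Later tasks perturb all $H$ steps of an old task, and the combined effect can change its rollout law almost completely. The old task might then be routed to weak nodes that on-policy training never saw. We exclude this as follows. Normalization makes the interference at test time a correlated copy of the interference at training time, with the same distribution. Lemma~\ref{lem:info} and concentration on the sphere then show that a node which was very rare in training is still rare. Every other node was learned with a margin that survives the perturbation.
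\end{proof}

\paragraph{Forgetting in SFT.}
Call a method \emph{logit-based} if, before rescaling, it changes the weights by $U_j\Delta$ on task $j$, where $\Delta$ is computed from that task, the logits $U_j^\top\theta_{j-1}$ and fresh randomness. This includes SGD on any loss of the current policy, and hence SD, SFT and policy gradient. We say that training \emph{adds $I$ nats} on task $j$ if some set of its rollouts has probability at most $e^{-I}$ under $\theta_{j-1}$ and at least $1/2$ under $\theta_j$.

\begin{theorem}[Added information causes forgetting]\label{thm:forget}
Consider any logit-based method. Let $I\ge3$ and $t-\ell\ge d/(3I)$. Let $\mathcal G$ be the event that, for all $\ell<j\le t$, training adds $I$ nats on task $j$ and $\langle\theta_j,\theta_{j-1}\rangle\ge0$. One can construct an untrained model $\theta^\circ$, uniform on the sphere of radius $R$ and independent of $U_\ell$, with the following property. Outside an event of probability at most $1/\Gamma$, the event $\mathcal G$ implies
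\[
\sqrt{\log(1/\acc_\ell(\theta_t))}\ \ge\ \sqrt{\log(1/\acc_\ell(\theta^\circ))}-4 .
\]
\end{theorem}

If the untrained accuracy is exponentially small, the accuracy becomes exponentially small again. In this model, that proves one direction of the empirical relation between distribution shift and forgetting found by \citet{razor}.

\begin{remark}[The cost of imitating style]
Let each task begin with $n\ge25$ binary steps at which both edges lead to the same node and $\pi_0=(0.99,0.01)$. These steps do not affect $K$. Consider the event that at least $n/3$ rare edges are taken. When all logits lie in $[-1,1]$, each rare edge has probability below $0.07$, so this event has probability at most $e^{-n/8}$. Under uniformly sampled correct paths it has probability at least $1-e^{-n/18}\ge3/4$. Fitting these demonstrations within total variation $1/4$ therefore adds $n/8$ nats. For $n=\Theta(H)$, the lifetime in Theorem~\ref{thm:forget} is $O(d/H)$ tasks.
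\end{remark}

\subsection{A theoretical implication for all off-policy learners}
One might try to repair SFT by masking tokens, replaying old data or adding teacher logits. The next result limits all such methods at once.

\paragraph{A hard family.}
Fix $2\le k\le h$ with $6h\le d$. Task $\ell$ has independent uniform secrets $\sigma_\ell\in\{0,1\}^h$ and $z_\ell\in\{0,1\}^k$. Every non-sink has two edges, labelled by tokens $0$ and $1$, and $\pi_0$ is uniform.
\begin{itemize}
\item The \emph{trunk} is $u_1,\ldots,u_h$, with root $u_1$. At $u_i$, token $\sigma_\ell(i)$ leads to $u_{i+1}$ and the other token leads to $v_1$.
\item From $u_{h+1}$, a \emph{tail} of $h$ pairs of parallel edges leads to a correct sink.
\item The \emph{lock} is $v_1,\ldots,v_k$. At $v_i$, token $z_\ell(i)$ leads to $v_{i+1}$ and the other token leads to an incorrect sink. The node $v_{k+1}$ is a correct sink.
\end{itemize}
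Edges are indexed by node and token, so the features reveal no secret. We have $H=2h$, $K=2k$, $J=0$ and $p=1/2$. Almost all correct paths follow the trunk, which can be reproduced only by memorizing it. The student's own route needs just $k$ corrections.

\paragraph{Learners with $r$ rounds.}
Let $N\ge\max\{9,h,\Lambda\}$. A learner knows the family and the embeddings, and receives $N$ uniformly random correct paths for each of $L$ tasks. It may also use $r$ rounds per task. In a round, it submits a policy and $N$ token strings. It sees the paths that the strings trace. At all successors of the visited nodes, it also sees the teacher's values $\log Z$ for that policy, up to error $1/N$.

The learner may interleave tasks, replay anything and compute without limit. At the end it outputs $m$ bits. A fixed decoder, which may depend on the embeddings, turns these bits into a policy for each task. The rounds of SD are of this type, with $N=B$.

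\begin{theorem}[Capacity of arbitrary learners]\label{thm:lower}
The teacher's values can be rounded within the stated tolerance so that every learner with $r$ rounds satisfies
\begin{equation}\label{eq:off}
\frac1L\sum_{\ell=1}^L\E\acc_\ell\le\frac{m+L}{Lh}+N^{5r}2^{-k}+Nh2^{-h}.
\end{equation}
With any number of rounds,
\begin{equation}\label{eq:all}
\frac1L\sum_{\ell=1}^L\E\acc_\ell\le\frac{m+L}{L(k-1)}.
\end{equation}
If the output is instead a vector $\theta\in\R^d$ of unlimited precision, both bounds hold with $m=\lceil d\log_2(2Lh+1)\rceil$ for the expected fraction of tasks with $\acc_\ell(\theta)>3/4$.
\end{theorem}

\begin{remark}[A threshold in the amount of on-policy data]
Let $\Gamma$ be polynomial in $d$, take the least admissible $\Lambda$, and put $N=B$. Suppose $k\ge10\log_2N$ and $K^2\lambda^5\le c_0d$. With at most $k/(10\log_2N)=\Theta(K/\lambda)$ rounds, \eqref{eq:off} shows that keeping half of the tasks forces $L=\tilde O(d/H)$. With $O(K\lambda)$ rounds, SD keeps $\tilde\Omega(d/K)$ tasks in a single pass, which is optimal by \eqref{eq:all}. For $k=\lceil\lambda^2\rceil$ and $h=\lfloor d/6\rfloor$, the two capacities are $O(\log d)$ and $d/\operatorname{polylog}d$.
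\end{remark}

The separation is a worst-case statement. It uses a student whose cheapest correct route differs from the demonstrated one. It does not predict an advantage when the goal is to copy a fixed teacher, as in \citet{piskorz}.

\section{Conclusion}
We determined, up to logarithms, how many reasoning tasks with unique corrections can share one linear softmax model. SD with an answer-only hint reaches this capacity in one pass. Its cost per task is set by the number of weak steps. A learner with too few rounds of fresh rollouts can be forced to pay for the length of the demonstrations instead.

\paragraph{Future work.}
The teacher here is an accurate Bayesian conditional, which real models may not provide \citep{hsd}. The batch size is a polynomial of high degree. Features are orthogonal within a task and random across tasks, so systematic overlap and feature learning are not covered. We also do not know whether the dependence on $J$, or the restriction $K\lesssim\sqrt d$, is necessary.

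\appendix
\section{Proofs}
Unmarked norms are Euclidean. Since $\Gamma\ge C_0$, we may assume that $\lambda$ exceeds any fixed constant. When the logits are clear we drop the subscript $y$. We write $\mu(u)$ for the probability of visiting $u$, $F(u)=1-V(u)$ for the failure probability from $u$, and $F$ for its value at the root. A failing rollout leaves the viable nodes exactly once, so
\begin{equation}\label{eq:F}
F=\sum_u\mu(u)(1-P(u)),
\end{equation}
where the sum is over viable non-sinks.

\subsection{Horizon-free sensitivity}
\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $Q=\PP(\cdot\mid\cE)$. Under $Q$, let $\mu^\cE(u)$ be the probability of visiting $u$, and let $\pi^\cE(\cdot\mid u)$ be the law of the next edge given a visit. The chain rule writes $\KL(Q\|\PP)=\log(1/\PP(\cE))$ as a sum over prefixes. Group the prefixes by their last node, and apply convexity of the KL divergence and then Pinsker's inequality. This gives
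\begin{equation}\label{eq:info}
\sum_u\mu^\cE(u)\,\|\pi^\cE(\cdot\mid u)-\pi(\cdot\mid u)\|_1^2\le2\log(1/\PP(\cE)).
\end{equation}
Each node is visited at most once. For an edge $e$ leaving $u$, we therefore have
\[
\partial_{y(e)}\log\PP(\cE)=\mu^\cE(u)\bigl(\pi^\cE(e\mid u)-\pi(e\mid u)\bigr).
\]
A vector $w$ with zero sum satisfies $\|w\|^2\le\|w\|_\infty\|w\|_1\le\|w\|_1^2/2$. Since $\mu^\cE\le1$, \eqref{eq:info} yields $\|\nabla\log\PP(\cE)\|^2\le\log(1/\PP(\cE))$. If $\cE$ contains all rollouts, the function in the lemma is zero. Otherwise it is positive and smooth, and its gradient has norm at most $1/2$.
\end{proof}

\subsection{Single-task learning under SD}
\paragraph{Sketch of proof of Theorem~\ref{thm:learn}.}
\begin{itemize}
\item Split the gradient into a veto and a preference (Lemma~\ref{lem:grad}).
\item Bound the preference by the failure probability (Lemma~\ref{lem:dense}).
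\item Show that every round spends veto mass, and that each edge absorbs only $O(\lambda)$ of it.
\end{itemize}
Put $f=\log Z$. For a viable non-sink $u$, let $\bar f_u$ be the mean of $f(v_e)$ under $\pi(\cdot\mid u)$ conditioned on $A(u)$. Define two vectors supported on the edges leaving $u$:
\[
s_u(e)=\pi(e\mid u)\bigl(\mathbf 1\{e\in A(u)\}-P(u)\bigr),\qquad
g_u(e)=\pi(e\mid u)\,\mathbf 1\{e\in A(u)\}\,\bigl(f(v_e)-\bar f_u\bigr).
\]

\begin{lemma}[Gradient of the SD loss]\label{lem:grad}
Let $\hat\mu(u)$ be the fraction of the batch that visits $u$, and let $\beta_u=1+\bar f_u/\Lambda$. Summing over viable non-sinks,
\[
-\nabla_yL_{\mathrm{SD}}=\sum_u\hat\mu(u)(\Lambda\beta_us_u+g_u)+\epsilon,\qquad\|\epsilon\|_\infty\le2/B .
\]
A gradient step in $\theta$ changes the logits by $-\eta\nabla_yL_{\mathrm{SD}}$.
\end{lemma}
\begin{proof}
With an exact teacher, $\log(q/\pi)$ at $u$ equals $f(v_e)$ up to a constant. The negative gradient of the term at $u$ thus has coordinates $\pi(e\mid u)\bigl(f(v_e)-\sum_{e'}\pi(e'\mid u)f(v_{e'})\bigr)$. Dead nodes have $f=-\Lambda$, so this vanishes when $u$ is dead. When $u$ is viable, the inner sum is $P(u)\bar f_u-(1-P(u))\Lambda$, which gives the formula. Errors of $1/B$ in $f$ change each coordinate by at most $2/B$. The last claim follows from $U^\top U=I$.
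\end{proof}

\begin{lemma}[Size of the dense credit]\label{lem:dense}
Suppose $F>0$, $M\ge1$, and $f\ge-M$ on viable nodes. Then
\[
\Bigl\|\sum_u\mu(u)g_u\Bigr\|\le12MF\sqrt{1+\log(1/F)}.
\]
\end{lemma}
\begin{proof}
Let $m_u=\sum_{e\in A(u)}\pi(e\mid u)|f(v_e)-f(u)|$. Then $\|g_u\|\le\|g_u\|_1\le2m_u$. The $g_u$ have disjoint supports, so the squared norm is at most $4\sum_u\mu(u)^2m_u^2$. We split this sum.

\emph{Nodes with $F(u)\le1/2$.} Here $Z(u)\ge1/2$. Let $v$ be a viable successor. If $Z(v)\ge1/4$, then $|f(v)-f(u)|\le4|Z(v)-Z(u)|$. Otherwise $|Z(v)-Z(u)|\ge1/4$ and $|f(v)-f(u)|\le M$. In both cases $|f(v)-f(u)|\le4M|F(v)-F(u)|$. Nodes with $F(u)=0$ contribute nothing. At the others, the failure event $\cE$ has $\mu^\cE(u)=\mu(u)F(u)/F$ and $\pi^\cE(e\mid u)=\pi(e\mid u)F(v_e)/F(u)$. Hence
\[
\mu(u)m_u\le4MF\mu^\cE(u)\,\|\pi^\cE(\cdot\mid u)-\pi(\cdot\mid u)\|_1 .
\]
By \eqref{eq:info}, these nodes contribute at most $32M^2F^2\log(1/F)$ to $\sum_u\mu(u)^2m_u^2$.

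\emph{Nodes with $F(u)>1/2$.} Here $\mu(u)\le2F$. For $\xi\ge-M$ we have $\xi^2\le(2+M)(\exp(\xi)-1-\xi)$. This is clear for $\xi\ge0$, and for $\xi=-t$ it follows from $\exp(-t)\ge(2-t)/(2+t)$. With $\varrho_e=Z(v_e)/Z(u)$, Cauchy--Schwarz gives, at every viable non-sink,
\[
m_u^2\le3M\sum_{e\in A(u)}\pi(e\mid u)(\varrho_e-1-\log\varrho_e).
\]
Multiply by $\mu(u)$ and sum over all viable non-sinks. Since $\varrho_e$ has mean one under $\pi(\cdot\mid u)$, we have $\sum_{e\in A(u)}\pi(e\mid u)(\varrho_e-1)\le1-P(u)$. By \eqref{eq:F}, these terms add up to at most $F$. The logarithms telescope along a rollout and contribute $\E[f(\text{root})-f(\text{last viable node})]$. This difference is at most $0$ on success and at most $M$ on failure. So $\sum_u\mu(u)m_u^2\le3M(1+M)F\le6M^2F$, and the present nodes contribute at most $12M^2F^2$.

Finally, $4(32\log(1/F)+12)\le144(1+\log(1/F))$.
\end{proof}

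\begin{proof}[Main proof of Theorem~\ref{thm:learn}]
Put $p_1=p\exp(-4)$, $r=6000K\lambda/p$, $M=2K\lambda$ and $\zeta=\Gamma^{-12}$. Then $d/p_1\le\Gamma$, $r\le\Gamma^2$ and $\Lambda\ge2M$. There are at most $d$ non-sinks. By Hoeffding's inequality, with probability at least $1-2(d+1)\Gamma^{11}\exp(-2\Gamma)\ge1-\Gamma^{-3}$, every round has $|\hat F-F|\le\zeta$ and $|\hat\mu(u)-\mu(u)|\le\zeta$ at all non-sinks. We work on this event. In a round that makes an update, $\hat F>\tau$, so \eqref{eq:F} gives
\begin{equation}\label{eq:emp}
F\in[\hat F/2,2\hat F],\qquad\sum_u\hat\mu(u)(1-P(u))\in[\hat F/2,2\hat F].
\end{equation}

Call $\iota=\eta\Lambda\hat F\in(\tau,1]$ the \emph{length} of the update. Write $y=x+a+b$, where $a$ and $b$ start at zero and receive the increments
\[
\frac{\iota}{\hat F}\sum_u\hat\mu(u)\beta_us_u
\qquad\text{and}\qquad
\frac{\iota}{\Lambda\hat F}\Bigl(\sum_u\hat\mu(u)g_u+\epsilon\Bigr).
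\]
Since $\beta_u\ge0$, the vector $a$ is nondecreasing on viable edges and nonincreasing on dead edges. In Steps 1--3 we consider any initial sequence of updates of total length at most $r$.

\emph{Step 1: consequences of $\|b\|\le1$.} Suppose $\|b\|\le1$, so that $\|x+b\|_\infty\le2$. For an edge $e$ leaving a viable node $u$, put $w(e)=\pi_0(e\mid u)\exp(a(e))$. Its softmax weight is within a factor $\exp(2)$ of $w(e)$. The values $w(e)$ sum to at least $\pi_0(A(u)\mid u)$ over viable edges, and to at most $1-\pi_0(A(u)\mid u)$ over dead edges. Therefore
\begin{equation}\label{eq:soft}
P(u)\ge p_1,\qquad\pi(e\mid u)\le\frac{w(e)}{p_1},\qquad1-P(u)\le\frac1{p_1w(e)}\quad\text{if }e\in A(u).
\end{equation}
Applying the middle bound to dead edges gives
\begin{equation}\label{eq:strong}
\sum_{u\text{ not weak}}(1-P(u))\le d\,\Gamma^{-12}/p_1\le\Gamma^{-11}.
\end{equation}
By backward induction, $V(v)$ is at least the minimum of $\prod_uP(u)$ over viable paths from $v$ to a sink. Hence $Z(v)\ge V(v)\ge p_1^K(1-\Gamma^{-11})\ge\exp(-M)$ for viable $v$. In particular $\beta_u\in[1/2,1]$ and $\|g_u\|\le M$.

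\emph{Step 2: $b$ stays small.} By Lemma~\ref{lem:dense} and \eqref{eq:emp}, an update made while $\|b\|\le1$ changes $b$ by at most
\[
\iota\Bigl(\frac{24M\sqrt{10\lambda}}{\Lambda}+\frac{d\zeta M+2\sqrt d/B}{\Lambda\tau}\Bigr)
\le\iota\Bigl(\frac{152K\lambda^{3/2}}\Lambda+\frac{2d}{\Gamma^3}\Bigr)\le\frac\iota r .
\]
By induction, $\|b\|\le1$ throughout the sequence.

\emph{Step 3: $a$ limits itself.} Define the \emph{mass} of an update as the total increase of $a$ on viable edges. It equals the total decrease on dead edges. By \eqref{eq:emp} and Step 1, it is
\begin{equation}\label{eq:mass}
\frac\iota{\hat F}\sum_u\hat\mu(u)\beta_uP(u)(1-P(u))\in[\iota p_1/4,\,2\iota].
\end{equation}
By \eqref{eq:strong}, the nodes that are not weak receive total mass at most $r\Gamma^{-11}/\tau\le1$.

Now fix an edge $e$ leaving a viable node $u$. By \eqref{eq:soft}, and since $w(e)\le1$ for a dead edge, we have $|s_u(e)|\le\min\{w(e),1/w(e)\}/p_1$. So an update changes $a(e)$ by at most $\iota\Gamma^{10}\exp(-|\log w(e)|)$. The updates that start with $|\log w(e)|>12\lambda$ change it by at most $r\Gamma^{-2}\le1$ in total. The remaining updates change it by at most $24\lambda+2$, because $\log w(e)$ moves monotonically in steps of at most $2$. Hence $|a(e)|\le25\lambda$.

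The total mass is thus at most $25K\lambda+1\le26K\lambda$. By \eqref{eq:mass}, the total length is at most $104K\lambda/p_1\le r-1$.

\emph{Step 4: conclusion.} An update has length at most one, so appending the next update keeps the total length at most $r$. By induction, Steps 1--3 apply to the whole run. There are at most $(r-1)/\tau$ updates, so the cutoff is not reached. With the normalized step $\iota=1$, and there are at most $r-1$ updates. At the stopping round, $F\le\tau+\zeta\le\Gamma^{-8}$. Let $\Dw$ be the restriction of $a$ to the edges leaving weak nodes. The rest of $a$ has $\ell_1$ norm at most $2$, and $\|b\|\le1$. This proves \eqref{eq:dec}.
\end{proof}

\subsection{Retention under continual SD}
\paragraph{Sketch of proof of Theorem~\ref{thm:retain}.}
\begin{itemize}
\item The weights perform an isotropic walk on the sphere, with short steps (Lemmas~\ref{lem:walk} and~\ref{lem:step}).
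\item The current weights are the update of task $\ell$ plus a vector independent of its embedding, up to a bounded error (Lemma~\ref{lem:cavity}).
\item Rare nodes stay rare (Lemmas~\ref{lem:info} and~\ref{lem:pair}), which controls the failure probability (Lemma~\ref{lem:risk}).
\end{itemize}
We use a standard fact. If $\omega$ is uniform on the unit sphere of an $n$-dimensional subspace, then
\begin{equation}\label{eq:sg}
\E\exp\langle\xi,\omega\rangle\le\exp(\|\xi\|^2/(2n))\quad\text{for every }\xi .
\end{equation}
Note that $(d-1)/R^2\ge4\lambda$. If $\theta$ has norm $R$ and is independent of $U_\ell$, then \eqref{eq:sg} gives
\begin{equation}\label{eq:sup}
\PP(\|U_\ell^\top\theta\|_\infty>1)\le2d\exp(-d/(2R^2))=2d\,\Gamma^{-3}.
\end{equation}

Let $\cF_\ell$ be generated by the embeddings and the training of tasks $1,\ldots,\ell$. Under a logit-based method, $(\theta_j)$ is a Markov chain for this filtration. For orthogonal $O$, replacing $(\theta,U_j)$ by $(O\theta,OU_j)$ preserves the logits and the law of $U_j$, and applies $O$ to the result. So the transition kernels commute with orthogonal maps. We call this \emph{equivariance}.

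Fix $\ell\le t$ and put
\[
X=\langle\theta_t,\theta_\ell\rangle/R^2,\qquad c_j=\langle\theta_j,\theta_{j-1}\rangle/R^2,\qquad\Pi=\prod_{\ell<j\le t}c_j .
\]

\begin{lemma}[Isotropic walk]\label{lem:walk}
For any logit-based method, $|X-\Pi|\le2\sqrt{1-\Pi^2}/R$ with probability at least $1-2\Gamma^{-8}$.
\end{lemma}
\begin{proof}
By equivariance, $c_j$ is independent of the past, and $\theta_j=c_j\theta_{j-1}+R\sqrt{1-c_j^2}\,\omega_j$. Given the past and $c_j$, the vector $\omega_j$ is uniform on the unit sphere of $\theta_{j-1}^\perp$. This remains true given the later $c_i$. Unrolling the recursion gives
\[
X-\Pi=\sum_{\ell<j\le t}\Bigl(\prod_{j<i\le t}c_i\Bigr)\sqrt{1-c_j^2}\;\langle\omega_j,\theta_\ell/R\rangle .
\]
Condition on $\cF_\ell$ and on all the $c_j$. The squared coefficients telescope to $1-\Pi^2$. Applying \eqref{eq:sg} successively shows that the sum is sub-Gaussian with variance proxy $(1-\Pi^2)/(d-1)$. The required tail is at most $2\exp(-2(d-1)/R^2)\le2\Gamma^{-8}$.
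\end{proof}

\begin{lemma}[One task in weight space]\label{lem:step}
Let $\rho=26\lambda\sqrt K$ and suppose $2\rho^2\le R$. Suppose that $x=U_j^\top\theta_{j-1}$ satisfies $\|x\|_\infty\le1$ and that the update on task $j$ satisfies \eqref{eq:dec}. Then $\|\theta_j-\theta_{j-1}-U_j\Dw\|\le10$ and $\|\theta_j-\theta_{j-1}\|\le\rho$.
\end{lemma}
\begin{proof}
Let $\theta^+=\theta_{j-1}+U_j\Delta$. Since $\|x\|\le R$, we have $|\langle x,\Delta\rangle|\le25K\lambda+3R$. Rescaling moves $\theta^+$ by
\[
\bigl|\|\theta^+\|-R\bigr|\le\frac{2|\langle x,\Delta\rangle|+\|\Delta\|^2}R\le6+\frac{2\rho^2}R\le7 .
\]
Adding $\|\Do\|\le3$ proves the first claim. The second follows from $25\lambda\sqrt K+10\le\rho$.
\end{proof}

\begin{lemma}[Removing one task]\label{lem:cavity}
There is a vector $\theta'$ of norm $R$ such that $(\theta_{\ell-1},\theta')$ is independent of $U_\ell$ and $\langle\theta',\theta_{\ell-1}\rangle=R^2X$. With probability at least $1-2\Gamma^{-2}$,
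\[
\|\theta_t-\theta'-X(\theta_\ell-\theta_{\ell-1})\|\le\|\theta_\ell-\theta_{\ell-1}\|/R .
\]
\end{lemma}
\begin{proof}
Take a plane containing $\theta_{\ell-1}$ and $\theta_\ell$. Let $O$ be the rotation of this plane that maps $\theta_{\ell-1}$ to $\theta_\ell$ and fixes the orthogonal complement. These can be chosen $\cF_\ell$-measurably. Put $\theta'=O^{-1}\theta_t$, which has the stated inner product. By equivariance, the law of $\theta'$ given $\cF_\ell$ is that of training tasks $\ell+1,\ldots,t$ from $\theta_{\ell-1}$. This law depends only on $\theta_{\ell-1}$, which is independent of $U_\ell$. The independence claim follows.

Write $\theta'=X\theta_{\ell-1}+\theta'_\perp$, and let $\nu$ be a unit vector in the plane orthogonal to $\theta_{\ell-1}$. Then
\[
\theta_t-\theta'=X(\theta_\ell-\theta_{\ell-1})+\langle\theta'_\perp,\nu\rangle(O\nu-\nu),
\qquad\|O\nu-\nu\|=\|\theta_\ell-\theta_{\ell-1}\|/R .
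\]
Given $\cF_\ell$, the vector $\theta'_\perp$ has norm at most $R$ and a uniform direction in $\theta_{\ell-1}^\perp$. By \eqref{eq:sg}, $|\langle\theta'_\perp,\nu\rangle|>1$ has probability at most $2\Gamma^{-2}$.
\end{proof}

The next lemma is the Maurey--Pisier interpolation argument \citep{pisier}, carried out on the sphere.

\begin{lemma}[Two-point concentration]\label{lem:pair}
Let $\Psi:\R^E\to\R$ be smooth and $\frac12$-Lipschitz. Let $\theta,\theta'$ be fixed vectors of norm $R$ at angle $\alpha>0$. For a uniformly random embedding $U$,
\[
\PP\bigl(\Psi(U^\top\theta)-\Psi(U^\top\theta')>1\bigr)\le\exp(-8\lambda/\alpha^2).
\]
\end{lemma}
\begin{proof}
Realize $U^\top$ as the first $|E|$ rows of a uniform orthogonal matrix $O$, and view $\Psi$ as a function on $\R^d$. Let $\gamma:[0,\alpha]\to\R^d$ be the great-circle arc from $\theta'$ to $\theta$, with speed $R$. The difference in question is
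\[
D=\int_0^\alpha\langle\nabla\Psi(O\gamma(s)),O\dot\gamma(s)\rangle\,ds .
\]
Given $O\gamma(s)$, the vector $O\dot\gamma(s)$ is uniform on the sphere of radius $R$ orthogonal to it. Jensen's inequality in $s$ and \eqref{eq:sg} give $\E\exp(\kappa D)\le\exp(\kappa^2\alpha^2R^2/(8(d-1)))$ for all $\kappa>0$. Hence $\PP(D>1)\le\exp(-2(d-1)/(\alpha^2R^2))$.
\end{proof}

The \emph{viable chain} uses the policy $\pi_y(\cdot\mid u)$ conditioned on $A(u)$ at every step. It is a softmax policy on the subgraph of viable nodes. Let $\mu^*_y(u)>0$ be its probability of visiting the viable node $u$.

\begin{lemma}[Failure as a sum of local risks]\label{lem:risk}
With $u$ ranging over viable non-sinks, the failure probability satisfies
\[
\max_u\mu^*_y(u)(1-P_y(u))\le F\le\sum_u\mu^*_y(u)(1-P_y(u)).
\]
\end{lemma}
\begin{proof}
Run the viable chain, and mark each visited non-sink $u$ independently with probability $1-P_y(u)$. Follow this path up to its first mark, take a dead edge there, and continue with $\pi_y$. With the dead edge drawn from the conditional policy, this generates a true rollout. It fails exactly when there is a mark, and $u$ is marked with probability $\mu_y^*(u)(1-P_y(u))$.
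\end{proof}

\begin{proof}[Main proof of Theorem~\ref{thm:retain}]
The hypothesis $K^2\lambda^5\le c_0d$ gives $2\rho^2\le R$. For each task in the window we discard a bounded number of events, each of probability $O(\Gamma^{-2})$. The window has at most $d$ tasks, so the discarded probability is $O(d\,\Gamma^{-2})\le1/\Gamma$.

First, by \eqref{eq:sup} and Theorem~\ref{thm:learn}, we may assume that every task in the window starts with logits in $[-1,1]$ and satisfies the conclusions of Theorem~\ref{thm:learn} and Lemma~\ref{lem:step}. Now fix $\ell$ in the window.

\emph{Step 1: the weights have turned little.} We have $1-c_j\le\rho^2/(2R^2)$, so $1-\Pi\le L_*\rho^2/(2R^2)=2028c_0/(1+\lambda J)$. Lemma~\ref{lem:walk}, together with $R\ge2\rho^2$ and $J\le K$, gives
\begin{equation}\label{eq:X}
1-X\le2(1-\Pi)+\frac2{R^2}\le\frac1{50(1+\lambda J)} .
\end{equation}

\emph{Step 2: old and new logits.} Take $\theta'$ from Lemma~\ref{lem:cavity}, and put $x=U_\ell^\top\theta_{\ell-1}$ and $x'=U_\ell^\top\theta'$. By \eqref{eq:sup} we may assume $\|x'\|_\infty\le1$. Let $y$ be the logits at which SD stopped on task $\ell$, and let $y'=U_\ell^\top\theta_t$. Lemmas~\ref{lem:step} and~\ref{lem:cavity} give
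\begin{equation}\label{eq:yy}
y=x+\Dw+\Do,\qquad y'=x'+X\Dw+\xi,\qquad\|\Do\|\le3,\quad\|\xi\|\le11 .
\end{equation}
In particular $\|y'-y\|_\infty\le16+25\lambda(1-X)\le\lambda$.

\emph{Step 3: rare nodes stay rare.} Let $\Phi_u(y)=\sqrt{\log(1/\mu_y^*(u))}$. By Lemma~\ref{lem:info}, applied to the viable subgraph, $\Phi_u$ is smooth and $\frac12$-Lipschitz. The viable chain ignores the logits of dead edges, and of edges that are the only viable edge at their node. So $\Phi_u$ sees $\Dw$ only through its restriction $\vartheta$ to the ambiguous edges.

The vector $\vartheta$ depends on $U_\ell$, so we use a net. Let $\mathcal N$ consist of the vectors supported on the ambiguous edges with entries in $J^{-1/2}\mathbb Z\cap[-26\lambda,26\lambda]$. If $J=0$, let $\mathcal N=\{0\}$. Then $|\mathcal N|\le\Gamma^J$, and some $\bar\vartheta\in\mathcal N$ is within distance $1/2$ of $\vartheta$.

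Condition on $(\theta_{\ell-1},\theta')$. This determines $X$ and leaves $U_\ell$ uniform. When \eqref{eq:X} holds, the angle between the two vectors satisfies $\alpha^2\le5(1-X)\le1/(10(1+J))$. By Lemma~\ref{lem:pair}, outside an event of probability at most $d\,\Gamma^{J}\Gamma^{-80(1+J)}$,
\[
\Phi_u(x'+w)\ge\Phi_u(x+w)-1\qquad\text{for all viable non-sinks $u$ and all }w\in\mathcal N .
\]
(This is trivial if $\alpha=0$.) By \eqref{eq:X}, $(1-X)\|\vartheta\|\le25\lambda\sqrt J(1-X)\le1/2$. The Lipschitz bound and \eqref{eq:yy} now give
\begin{equation}\label{eq:rare}
\Phi_u(y')\ge\Phi_u(x'+\bar\vartheta)-6\ge\Phi_u(x+\bar\vartheta)-7\ge\Phi_u(y)-9 .
\end{equation}

\emph{Step 4: conclusion.} By Theorem~\ref{thm:learn} and Lemma~\ref{lem:risk}, every viable non-sink has $\mu_y^*(u)(1-P_y(u))\le\Gamma^{-8}$. One of the two factors is therefore at most $\Gamma^{-4}$.

If $\mu^*_y(u)\le\Gamma^{-4}$, then \eqref{eq:rare} gives $\Phi_u(y')\ge2\sqrt\lambda-9\ge\sqrt{2\lambda}$, that is, $\mu^*_{y'}(u)\le\Gamma^{-2}$. If $1-P_y(u)\le\Gamma^{-4}$, then Step 2 gives $1-P_{y'}(u)\le\exp(2\lambda)\Gamma^{-4}=\Gamma^{-2}$. By Lemma~\ref{lem:risk} again, $1-\acc_\ell(\theta_t)\le d\,\Gamma^{-2}\le1/\Gamma$.
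\end{proof}

\subsection{Forgetting from added information}
\begin{proof}[Main proof of Theorem~\ref{thm:forget}]
On $\mathcal G$, Lemma~\ref{lem:info} gives, for $\ell<j\le t$,
\[
\|\theta_j-\theta_{j-1}\|\ge\|U_j^\top(\theta_j-\theta_{j-1})\|\ge2(\sqrt I-\sqrt{\log2})\ge\sqrt I .
\]
Hence $0\le c_j\le1-I/(2R^2)$, and $0\le\Pi\le\exp(-(t-\ell)I/(2R^2))\le1/\Gamma$. Outside the exceptional event of Lemma~\ref{lem:walk}, it follows that $R|X|\le R/\Gamma+2\le3$.

By equivariance, $\theta_t=X\theta_\ell+R\sqrt{1-X^2}\,\omega$, where $\omega$ is uniform on the unit sphere of $\theta_\ell^\perp$ given $\cF_\ell$. Let $X^\circ$ be one coordinate of an independent uniform unit vector, and put
\[
\theta^\circ=X^\circ\theta_\ell+R\sqrt{1-(X^\circ)^2}\,\omega .
\]
Given $\cF_\ell$, this vector is uniform on the sphere, so it is independent of $U_\ell$. By \eqref{eq:sg}, $R|X^\circ|\le1$ with probability at least $1-2\Gamma^{-3}$. In that case
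\[
\|\theta_t-\theta^\circ\|\le R|X-X^\circ|+R\max\{|X|,|X^\circ|\}\le7 .
\]
Apply Lemma~\ref{lem:info} to the set of correct rollouts of task $\ell$.
\end{proof}

\subsection{Capacity of arbitrary learners}
\paragraph{Sketch of proof of Theorem~\ref{thm:lower}.}
\begin{itemize}
\item A short output cannot reproduce many independent secrets (Lemma~\ref{lem:count}).
\item A round reveals only $O(\log N)$ bits about the lock (Lemma~\ref{lem:lock}).
\end{itemize}
We generate a test rollout by drawing in advance one token for each node, using independent coins. It succeeds only if its trunk tokens equal $\sigma_\ell$ or its lock tokens equal $z_\ell$.

\begin{lemma}[Counting]\label{lem:count}
For each of $2^m$ possible outputs, let $L$ independent events be given, each of probability at most $2^{-n}$. Choose an output in any way, and let $S$ be the number of its events that occur. Then $\E S\le(m+L)/n$.
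\end{lemma}
\begin{proof}
For a fixed output, the corresponding count $S'$ satisfies $\E2^{nS'}\le2^L$. Summing over outputs gives $\E2^{nS}\le2^{m+L}$. Apply Jensen's inequality.
\end{proof}

\begin{lemma}[Few rounds do not open the lock]\label{lem:lock}
There is an admissible rounding for which, with $r$ rounds, the lock tokens of task $\ell$ equal $z_\ell$ with probability at most $N^{5r}2^{-k}+Nh2^{-h}$.
\end{lemma}
\begin{proof}
\emph{The rounding.} After the strings of a round have been traced, let $j\le k$ be the largest index such that $v_j$ has been visited in some round of this task. Put $j=0$ if there is none. Let $\varpi$ be the success probability of the submitted policy from $v_{j+1}$. Every node whose value is requested has $V=a+b\varpi$, where $a,b\in[0,1]$ are determined by the policy, $\sigma_\ell$, and the first $j$ bits of $z_\ell$.

If $\varpi<e^{-\Lambda}/N$, replace it by zero. Otherwise round it down to an integer power of $e^{-1/N}$. Since $Z\ge e^{-\Lambda}$, either operation changes each $\log Z$ by at most $1/N$. The rounded number takes at most $N(\Lambda+\log N)+3\le3N^2$ values.

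\emph{The demonstrations.} There are $2^h$ correct paths through the tail and $h$ through the lock. Label them by their tail tokens or by the position where they leave the trunk. The labels of the demonstrations are independent of the secrets. Except with probability $Nh2^{-h}$, all demonstrations of task $\ell$ have tail labels, and then they do not depend on $z_\ell$. Condition on such labels and on all other randomness except $z_\ell$. The entire run is now a function of the uniform string $z_\ell$.

\emph{The rounds.} Summarize a round of task $\ell$ as follows. Record the rounded $\varpi$. If $j$ increased, also record the new $j$, the index of a string that reached $v_j$, and the bit $z_\ell(j)$. Given the earlier history, this summary determines the first $j$ bits of $z_\ell$, and hence all the paths and values shown in the round. There are at most $(2Nk+1)\cdot3N^2\le N^5$ summaries.

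By induction over the run, the output is a function of the at most $r$ summaries. As $z_\ell$ varies, the lock tokens of the test rollout therefore take at most $N^{5r}$ values. They can equal $z_\ell$ for at most $N^{5r}$ of its $2^k$ values.
\end{proof}

\begin{proof}[Main proof of Theorem~\ref{thm:lower}]
Condition on the embeddings and the test coins. For a fixed output, the events that the trunk tokens equal $\sigma_\ell$ are independent over $\ell$ and have probability $2^{-h}$. Lemma~\ref{lem:count} bounds their expected number for the actual output by $(m+L)/h$. Adding the bound of Lemma~\ref{lem:lock} proves \eqref{eq:off}.

For a fixed output, the events that either secret is matched are also independent over $\ell$. Each has probability at most $2^{-h}+2^{-k}\le2^{1-k}$. Lemma~\ref{lem:count} gives \eqref{eq:all}.

Finally, suppose the output is $\theta\in\R^d$. Record the more probable token at each of the at most $2Lh$ trunk and lock nodes, breaking ties toward $0$. Each token is determined by a homogeneous linear inequality in $\theta$. Homogeneous halfspaces have VC dimension at most $d$, so they induce at most $(n+1)^d$ patterns on $n$ points \citep{sauer}. The recorded tokens can thus be encoded in $\lceil d\log_2(2Lh+1)\rceil$ bits.

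Let $T_1$ and $T_2$ be the probabilities that the policy of $\theta$ spells $\sigma_\ell$ on the trunk and $z_\ell$ on the lock. Then $1-\acc_\ell(\theta)=(1-T_1)(1-T_2)$. If $\acc_\ell(\theta)>3/4$, one of $T_1,T_2$ exceeds $1/2$, so the recorded tokens solve task $\ell$. Apply \eqref{eq:off} and \eqref{eq:all} to the learner that outputs the recorded tokens.
\end{proof}

\end{document}
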